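# Exact Minimax Error for Locating Spatially Clustered Change Points with Weak and Unequal Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the series affected by a break can be identified in the spatially clustered model behind the Two-Way MOSUM of Li, Chen, Wang and Wu. A single break, at an unknown interior date, affects a box in $\mathbb Z^v$. Its jumps have arbitrary signs, and their signal-to-noise ratios lie between a known floor $s\to0$ and $c^2s$, with $c$ fixed. The noise is linear, with a known and positive long-run spectral density $f$ in space. Under growth conditions by which the box is detectable while a single layer of it is not, the minimax expected number of misclassified series is asymptotic to $16v\log2/\{J_c(f)s^2\}$. Here $J_c(f)$ solves an extremal problem over the spectra of jump patterns.

For independent series $J_c=1$, so unequal jumps cost nothing. This rests on an exact result for an edge in Gaussian white noise under convex loss: the Pitman estimator built for the weakest admissible signal is minimax over all stronger ones. In contrast, the Two-Way MOSUM can be spatially inconsistent whenever $c>\sqrt2$. Under spatial dependence, unequal jumps can raise the minimax error by an arbitrarily large factor. For correlations $a^{|k|}$ on the line, the constant has order $(1-a)^{-2/3}$, below the variance inflation $(1-a)^{-1}$ of $\ell^2$ aggregation.

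## 1 Introduction

After a break has been detected in a large panel, one usually wants to know which series it affected. These may be the regions reached by an outbreak, the sectors hit by a shock, or the sensors near a fault. The task is hardest when no single series shows the break clearly, and when neighboring series move in different directions and by different amounts. This paper finds the smallest possible error in that situation.

There is a large literature on optimal change-point inference. Liu et al. (2021) and Pilliat et al. (2023) derive minimax detection rates in high dimensions. Localization rates for piecewise constant means are given by Brunel (2018) and Verzelen et al. (2023) on the line, and by Yu et al. (2022) on graphs. For spatially clustered breaks, Li et al. (2024) introduce the Two-Way MOSUM, which scans sums of squared contrasts over dates and neighborhoods. Wu (2026) and Li et al. (2026) extend the calibration of $\ell^2$ MOSUM statistics to strong cross-sectional dependence and to multiple bandwidths.

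Two results are closest to our problem. Proposition 1(iii) of Li et al. (2024) bounds the number of misclassified series when the series are independent and the jump sizes differ by at most a constant factor. Up to logarithms and the bandwidth, the bound is $1/s$, where $s$ is the signal-to-noise ratio of one series. Cao and Wu (2022) estimate the boundaries of clusters within which the signal varies, and they handle both signs by squaring. Neither paper identifies the minimax risk.

Exact constants are classical when the signal is constant on each side of an edge. Pitman estimators are then efficient (Ibragimov and Has'minskii, 1981), and their quadratic risk is known (Rubin and Song, 1995); Chan (2023) considers absolute error. It is not clear in advance that these constants survive when the signal may exceed its nominal level. The weakest signal is least favorable in robust testing (Huber, 1965) and in sequential detection (Unnikrishnan et al., 2011). In community detection, however, strengthening the signal can move the recovery threshold the wrong way (Moitra et al., 2016).

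We make three contributions.

- For an edge in Gaussian white noise, the weakest signal is exactly least favorable under convex losses of polynomial growth (cf. Theorem 1).
- For one weak break on a box in $\mathbb Z^v$, with a known floor $s$ and independent linear series, the minimax error is $(16v\log2+o(1))/s^2$ under Assumptions 1–3, whatever the fixed bound $c$ on the ratio of jump sizes (cf. Theorem 2). Thus the rate $1/s$ cannot be extended to weak jumps. Moreover, Proposition 1(iii) of Li et al. (2024) fails as stated when $c>\sqrt2$ (cf. Example 1).
- When the noise is passed through a spatial filter with known spectral density, the exact constant is set by the admissible jump pattern that is hardest to tell from the noise (cf. Theorem 3 and Proposition 1).

*Roadmap.* Section 2 treats the Gaussian edge. Section 3 gives the minimax error and an estimator for independent series, and Section 4 allows cross-sectional dependence. Examples and proofs are in the Appendix. Numbered statements of Li et al. (2024) refer to the arXiv version.

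*Notation.* We write $|E|$ for the cardinality of a set, $E\ominus E'$ for the symmetric difference, $|K|_F$ for the Frobenius norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. A box is a product of integer intervals. The integral $\int f$ of a function on $[-\pi,\pi]^v$ is taken against the uniform probability measure. For a trigonometric polynomial $Q(\omega)=\sum_kQ_ke^{\mathrm ik\cdot\omega}$, always real and even, put $(Q*x)_j=\sum_kQ_kx_{j+k}$. The letter $W$ denotes a two-sided standard Brownian motion. Constants $C$ do not depend on $n$. Estimators may be randomized.

## 2 Estimating an Edge under Unequal Signals

Let $\mathbb T$ be $\mathbb R$ or $\mathbb Z$, with $dy$ denoting Lebesgue or counting measure. We observe
$$X(y)=\int_0^ym(u)\,du+W(y),\qquad y\in\mathbb T.$$
The edge $\theta\in\mathbb T$ is unknown. The locally integrable function $m$ is only known to satisfy
$$m\ge\nu\ \text{ on }(-\infty,\theta],\qquad m\le0\ \text{ on }(\theta,\infty),\tag{1}$$
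for a given $\nu>0$. For $\mathbb T=\mathbb Z$, the data amount to independent $N(m_i,1)$ variables with $m_i\ge\nu$ for $i\le\theta$ and $m_i\le0$ for $i>\theta$.

Let $w$ be a convex loss of at most polynomial growth, with $w(0)=0$ and $w>0$ elsewhere. Define a probability density on $\mathbb T$ and an estimator by
$$\Pi(y)\propto\exp\{\nu X(y)-\nu^2y/2\},\qquad \hat\theta=\arg\min_{d\in\mathbb T}\int w(d-y)\Pi(y)\,dy.$$
This is the Pitman estimator for the weakest signal $m=\nu\mathbf 1_{(-\infty,\theta]}$. We write $\mathbb E_\theta$ for expectation under that signal.

**Theorem 1 (The weakest signal is least favorable).** *For every $(\theta,m)$ satisfying (1),*
$$\mathbb E_{\theta,m}w(\hat\theta-\theta)\le\mathbb E_0w(\hat\theta)=\inf_{\tilde\theta}\sup_{\theta',m'}\mathbb E_{\theta',m'}w(\tilde\theta-\theta'),$$
*where the infimum is over $\mathbb T$-valued estimators and the supremum is over (1). For $\mathbb T=\mathbb R$ and $w(y)=|y|$, the minimax risk is $4\log2/\nu^2$.*

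The new part is the inequality. It does not follow from monotonicity, because extra signal to the left of $\theta$ pushes $\hat\theta$ to the right and enlarges any overshoot. The following deterministic lemma shows that the gains always cover these losses.

**Lemma 1 (Sliding weights).** *Let $\Pi$ be any probability density on $\mathbb T$ with finite moments of all orders. Let $\kappa:\mathbb T\to(0,1]$ be nondecreasing on $y\le0$ and nonincreasing on $y\ge0$, with $\kappa(0)=1$. Suppose that, for each $\theta$, the function $d\mapsto\int w(d-y)\kappa(y-\theta)\Pi(y)\,dy$ has a unique minimizer $d(\theta)\in\mathbb T$. Then*
$$\int w\{d(\theta)-\theta\}\Pi(\theta)\,d\theta\le\min_{d\in\mathbb T}\int w(d-\theta)\Pi(\theta)\,d\theta .$$

The limiting case $\kappa=\mathbf 1_{[0,\infty)}$ corresponds to the "be the leader" inequality of online learning (Kalai and Vempala, 2005). For general $\kappa$ we use a matching argument.

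## 3 Locating Spatially Clustered Change Points

### 3.1 Model and Minimax Error

We observe $p=N^v$ series, with $v$ fixed:
$$Y_{t,j}=\mu_j+\gamma_j\mathbf 1_{t>\tau}\mathbf 1_{j\in L}+\epsilon_{t,j},\qquad 1\le t\le n,\quad j\in\{1,\dots,N\}^v.$$
The levels $\mu_j$, the date $\tau$, the neighborhood $L$ and the jumps $\gamma_j$ are unknown. As in Li et al. (2024), long-run variances are known, and we scale them to one.

**Assumption 1 (Signal).** Fix $c\ge1$ and $u_0\in(0,1/2)$. The date satisfies $u_0\le\tau/n\le1-u_0$. The set $L$ is a box in $(D,N-D]^v$ with side lengths in $[D,2D]$, where $N\ge4D$. For $j\in L$,
$$s\le\gamma_j^2\,\tau(n-\tau)/n\le c^2s .$$

The numbers $s,c,D,u_0$ are known, and the signs of the jumps are unrestricted. The constant $c$ plays the role of $c_\gamma$ in Li et al. (2024). Put $B=D^v$.

**Assumption 2 (Moments and temporal dependence).** Let $\zeta_{t,j}=\sum_{k\ge0}\psi_{k,j}\eta_{t-k,j}$ for $j\in\mathbb Z^v$. The $\eta_{t,j}$ are i.i.d. with mean zero and variance one. For fixed $q\ge8$, $\beta>0$ and $C_0$,
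$$\|\eta_{t,j}\|_q\le C_0,\qquad\Big|\sum_k\psi_{k,j}\Big|=1,\qquad\sum_{k\ge h}|\psi_{k,j}|\le C_0(1\vee h)^{-\beta}\quad(h\ge0).$$
The constant $C_0$ is large enough to admit Gaussian white noise.

In this section $\epsilon=\zeta$, which is the noise of Assumptions 1–3 in Li et al. (2024). The coefficients $\psi_{k,j}$ and the law of $\eta$ are unknown.

**Assumption 3 (Growth).** Let $r_n=n^{-1}\sum_{h=1}^nh^{-\beta}$. As $n\to\infty$,
$$D^{v-1}s^2\to0,\qquad p/B=o\{(Bs^2)^{q/4-1}\},\qquad r_n=o(s).$$

The first condition says that one layer of the box carries little information; for $v=1$ it is just $s\to0$. The second makes the box detectable and implies $Bs^2\to\infty$. The third allows centering by long-run variances, and reads $ns\to\infty$ if $\beta>1$.

Define
$$\mathcal R_n=\inf_{\hat L}\sup\mathbb E|\hat L\ominus L|.$$
The supremum is over all signals and noises in Assumptions 1 and 2, and $\hat L$ may be any subset of the grid.

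**Theorem 2 (Minimax error with cross-sectional independence).** *Under Assumptions 1–3 with $\epsilon=\zeta$, for every fixed $c\ge1$,*
$$\mathcal R_n=\frac{16v\log2+o(1)}{s^2}.$$

**Remark 1 (Comparison with the Two-Way MOSUM rate).** With bandwidth $b$ and $S$ neighborhoods, Proposition 1(iii) of Li et al. (2024) reads $|\hat L\ominus L|=O_{\mathbb P}\{\log^2(nS)/(bs)\}$. Its threshold condition, as printed, contains the factor $|\mathcal L_{\min}|^{-1}$ and forces $bs\to\infty$. Its proof uses $|\mathcal L_{\min}|^{-1/2}$ instead, which admits weak jumps.

The bound cannot hold in that wider range, for any estimator. Take Gaussian white noise, $v=1$, $p=4D=4n$, $s=n^{-1/4}$ and $b\asymp1/\log n$. The bound would be $n^{1/4}\log^3n$. Our proof shows that, in the worst case, the error is at least of order $n^{1/2}$ with probability bounded away from zero.

### 3.2 Estimation of the Neighborhood

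Define the contrasts
$$V_j(t)=\sqrt{\frac{t(n-t)}n}\Big(\frac1{n-t}\sum_{i>t}Y_{i,j}-\frac1t\sum_{i\le t}Y_{i,j}\Big).$$
Encode a date $t$ and a box $\prod_i(l_i,l_i']$ by the vector $(t/n,l_1/D,l_1'/D,\dots,l_v'/D)\in\mathbb R^{2v+1}$. In this section, let $U_j=V_j^2-1$ and $\sigma^2=1$.

**Algorithm 1 (Localization by weighted medians).** Fix a small $\delta>0$ and a much smaller $\delta'>0$. Put $s'=(1-\sqrt\delta)s$.

1. Over a $\delta'$-net of the admissible dates and boxes, with $O(p/B)$ elements, maximize
$$T(t,L')=\sum_{j\in L'}\{V_j(t)^2-1-s/2\}.$$
2. Round the maximizer to the nearest point of a uniformly shifted copy of $\delta\mathbb Z^{2v+1}$. Evaluate all $U_j$ at the integer part of the rounded date.
3. Consider the upper face in the first direction. Shorten each of the other $v-1$ rounded intervals by $2\delta D$ at both ends, and let $\mathcal A$ be the set of integer points in their product. For $v=1$, $\mathcal A$ is a single point. For the integers $x$ within $2\delta D$ of the rounded face, the smallest being $x_0$, compute
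$$\mathcal S(x)=\frac{s'}{2\sigma^2}\sum_{j\in(x_0,x]\times\mathcal A}(U_j-s'/2).$$
Estimate the face by a median of the weights $e^{\mathcal S(x)}$.
4. Treat the other faces in the same way, and return the resulting box.

The maximal risk of Algorithm 1 is asymptotically within a factor $1+O(\sqrt\delta)$ of $\mathcal R_n$. The random rounding in Step 2 is a standard device that lets us use the same data twice.

**Remark 2 (Role of the floor $s$).** Algorithm 1 charges a fixed price for each series it includes. The Two-Way MOSUM instead divides by $|L'|^{1/2}$, which can make it discard the weaker part of a cluster (Example 1). Knowledge of the floor matters when $c$ is large: adapting to it costs a factor of order at least $\log c$ (Example 2).

## 4 Time Series with Cross-Sectional Dependence

We now pass the noise through a spatial filter.

**Assumption 4 (Spatial filter).** Let $\epsilon_{t,j}=\sum_{i\in\mathbb Z^v}\alpha_i\zeta_{t,j-i}$, where $\alpha$ is fixed, $\sum_i|\alpha_i|<\infty$ and $\sum_i\alpha_i^2=1$. The function $f(\omega)=|\sum_k\alpha_ke^{\mathrm ik\cdot\omega}|^2$ is known and strictly positive.

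The Fourier coefficients $\rho_k$ of $f$ are the long-run correlations between the series. Dependence inflates the variance of a sum of squared contrasts by the factor
$$\chi=\int f^2=\sum_k\rho_k^2 .$$
This is the limit of the scalar by which Li et al. (2026) calibrate their scan. The minimax error depends on a different quantity.

**Definition 1 (Least favorable pattern).** A $c$-pattern is a stationary random field $(\varphi_j)_{j\in\mathbb Z^v}$ with $1\le|\varphi_j|\le c$. It has spectral density $g$ if $\mathbb E\varphi_0\varphi_k=\int e^{\mathrm ik\cdot\omega}g$ for all $k$. Define
$$J_c(f)=\min\Big\{\int(g/f)^2:\ g\text{ is the spectral density of a }c\text{-pattern}\Big\}.$$

Extremal problems of this kind are familiar in minimax testing (Ingster and Suslina, 2003). What is special here is the constraint. For $c=1$, it confines $g$ to the spectra of $\pm1$-valued fields, which form a proper subset of all spectra of mass one (see Masry, 1972).

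**Theorem 3 (Minimax error with cross-sectional dependence).** *Under Assumptions 1–4,*
$$\mathcal R_n=\frac{16v\log2+o(1)}{J_c(f)\,s^2}.$$
*The lower bound already holds for a known date and Gaussian noise that is independent over time.*

To attain the bound, let $\lambda_c(Q)$ be the minimum of $\mathbb E\{\varphi_0(Q*\varphi)_0\}$ over all $c$-patterns. For $c=1$, this is the ground-state energy per site of an Ising model with couplings $Q_k$. Lemma 4 provides a trigonometric polynomial $Q$ with
$$\lambda_c(Q)=1,\qquad\sigma^2:=\int(Qf)^2\le\frac{1+\delta}{J_c(f)}.\tag{2}$$
We run Algorithm 1 with this $\sigma^2$ and with
$$U_j=V_j(Q*V)_j-\int Qf.\tag{3}$$

The choice $Q\equiv1$ is $\ell^2$ aggregation. For it, the same proof gives the upper bound with $\chi$ in place of $1/J_c(f)$. The next result says when that bound is optimal and how large the gap can be.

**Proposition 1 (Effect of dependence).** *Let $f$ be as in Assumption 4 and let $c\ge1$.*

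*(i) (Weak correlation). We have $J_c(f)\ge1/\chi$, with equality if and only if $f^2/\chi$ is the spectral density of a $\pm1$-valued stationary field. Equality holds if $\sum_{k\ne0}|\rho_k|\le\sqrt2-1$. In particular, $J_c(1)=1$.*

*(ii) (Autoregressive correlation). Let $v=1$ and $\rho_k=a^{|k|}$ with $0<a<1$, so that $\chi=(1+a^2)/(1-a^2)$. Then $J_c(f)>1/\chi$ for $a>\sqrt2-1$. For $a\ge1/2$,*
$$\tfrac1{11}(1-a)^{2/3}\le J_c(f)\le12(1-a)^{2/3}.$$

*(iii) (Cost of unequal jumps). Let $v=1$ and $\rho_k=a^{|k|}\cos(2\pi k/3)$ with $1/2\le a<1$. Then $J_2(f)\le4$, whereas $J_1(f)\ge\{12(1-a)\}^{-2}$.*

By (i), Theorem 2 is a special case of Theorem 3.

**Remark 3 (Comment on the exponent $2/3$).** Jumps bounded away from zero cannot imitate smooth noise well. If their signs change often, the changes show at high frequencies. If they change rarely, the spectrum is too concentrated near zero. In (ii), the two effects balance at a sign-change rate of order $(1-a)^{4/3}$.

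## Appendix A Some Concrete Examples

In both examples $v=1$ and the noise is i.i.d. $N(0,1)$.

**Example 1 (Spatial inconsistency of the Two-Way MOSUM).** Fix $c>\sqrt2$ and $x\in((c^2-1)^{-2},1)$. Let $p=n$ and $\tau=\lfloor n/2\rfloor$. Use the two neighborhoods $L=\{1,\dots,p\}$ and $L'=\{1,\dots,\lfloor xp\rfloor\}$. Let the jumps equal $c$ on $L'$ and $1$ on $L\setminus L'$, so that the true neighborhood is $L$. With window $bn=\lfloor\sqrt n\rfloor$, threshold $\omega^\diamond=1/3$ and $q=8$, all hypotheses of Proposition 1(iii) of Li et al. (2024) hold.

The noise in the MOSUM contrasts is $O_{\mathbb P}\{(\log n/bn)^{1/2}\}$, uniformly over dates and series. The Two-Way statistic, maximized over dates and divided by $\sqrt p$, therefore tends in probability to $1+(c^2-1)x$ on $L$ and to $c^2\sqrt x$ on $L'$. The difference is
$$c^2\sqrt x-1-(c^2-1)x=(1-\sqrt x)\{(c^2-1)\sqrt x-1\}>0.\tag{4}$$
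So their Algorithm 2 selects $L'$ with probability tending to one. It misses at least $(1-x)p$ series, while the stated bound tends to zero.

The value $\sqrt2$ is sharp for the noiseless criterion. A subset containing a fraction $x$ of $L$ carries at most the fraction $c^2x/\{1+(c^2-1)x\}$ of $\sum_{j\in L}\gamma_j^2$. By the identity in (4), this is at most $\sqrt x$ when $c\le\sqrt2$.

**Example 2 (Unknown floor).** Let Assumption 3 hold. Suppose that $\hat L$ has risk at most $C_1(c^2s)^{-2}$ whenever all jumps have signal-to-noise ratio $c^2s$, and that $\log c\ge C_1>0$. Then its maximal risk under Assumption 1 is at least $(2\log c-o(1))/s^2$.

To see this, take such a signal on an interval $L$ of length $D$. Form $L'$ by adding $k=\lfloor8s^{-2}\log c\rfloor=o(D)$ adjacent series with ratio $s$ and independent fair signs. The likelihood ratio of the second model to the first has second moment $\cosh^k(s)\le c^4$.

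Under $L$, the event $|\hat L\ominus L|\ge k/2$ has probability at most $2C_1/(kc^4s^2)$. By the Cauchy–Schwarz inequality, its probability under $L'$ is at most $\{2C_1/(ks^2)\}^{1/2}\le1/2+o(1)$. Outside this event, $|\hat L\ominus L'|>k/2$, which gives the claim.

## Appendix B Technical Proofs

### B.1 Proof of Lemma 1

We write the loss as an integral over thresholds, and prove the inequality at each threshold.

If $\mathbb T=\mathbb Z$, replace $w$ by its linear interpolation between integers, and let $x$ below be a non-integer. For $x\in\mathbb R$, let $\Lambda_-$ and $\Lambda_+$ be the restrictions of the measure $|w'(x-y)|\Pi(y)\,dy$ to $y<x$ and to $y>x$. Denote their masses by $a_-(x)$ and $a_+(x)$, and put
$$\Delta(\theta)=\int\kappa(y-\theta)\,(\Lambda_+-\Lambda_-)(dy).$$
We claim that
$$\Lambda_-\{\Delta>0\}+\Lambda_+\{\Delta<0\}\le\min\{a_-(x),a_+(x)\}.\tag{5}$$

*The claim implies the lemma.* The number $-\Delta(\theta)$ is the derivative at $x$ of the convex function minimized by $d(\theta)$. By uniqueness, $x<d(\theta)$ implies $\Delta(\theta)>0$, and $x>d(\theta)$ implies $\Delta(\theta)<0$. Also, $w(d-\theta)$ is the integral of $|w'(x-\theta)|$ over the $x$ between $\theta$ and $d$. Tonelli's theorem and (5) give, for every constant $d$,
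$$\int w\{d(\theta)-\theta\}\Pi(\theta)\,d\theta\le\int_{\mathbb R}\min(a_-,a_+)\,dx\le\int_{-\infty}^da_-\,dx+\int_d^\infty a_+\,dx .$$
The right side equals $\int w(d-\theta)\Pi(\theta)\,d\theta$.

*Proof of (5) for $\mathbb T=\mathbb R$.* Let $\Phi(y)=(\Lambda_+-\Lambda_-)((y,\infty))$. This function is continuous on $[-\infty,\infty]$. It increases from $a_+-a_-$ to $\Phi(x)=a_+$, and then decreases to $0$. In particular, on any interval $\Phi$ is at least the smaller of its two endpoint values.

For $t\in(0,1)$, the set $\{\kappa>t\}$ is an interval with endpoints $-T_t\le0\le T_t'$, possibly infinite. Hence
$$\Delta(\theta)=\int_0^1\{\Phi(\theta-T_t)-\Phi(\theta+T_t')\}\,dt .$$
For $z\in(0,a_\pm)$, choose $\theta_-(z)\le x$ and $\theta_+(z)\ge x$ with $\Phi(\theta_\pm(z))=a_+-z$. These quantile maps carry Lebesgue measure on $(0,a_\pm)$ to $\Lambda_\pm$.

Suppose that $z<\min(a_-,a_+)$, and let $T,T'\ge0$. The point $\theta_+-T$ lies in $[\theta_--T,\theta_+]$, and $\Phi(\theta_--T)\le\Phi(\theta_-)=\Phi(\theta_+)$. Therefore
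$$\Phi(\theta_+-T)\ge\Phi(\theta_--T).$$
In the same way, $\theta_-+T'\in[\theta_-,\theta_++T']$ gives
$$\Phi(\theta_-+T')\ge\Phi(\theta_++T').$$
So $\Delta(\theta_-)\le\Delta(\theta_+)$, and at most one of $\Delta(\theta_-)>0$ and $\Delta(\theta_+)<0$ holds. These values of $z$ contribute at most $\min(a_-,a_+)$ to the left side of (5).

The remaining values contribute nothing. If $a_+<z<a_-$, then $\Phi(\theta_-)<\Phi(\infty)$. Thus $\Phi(\theta_-+T')\ge\Phi(\theta_-)\ge\Phi(\theta_--T)$, and $\Delta(\theta_-)\le0$. If $a_-<z<a_+$, then $\Phi(\theta_+)<\Phi(-\infty)$, and likewise $\Delta(\theta_+)\ge0$.

*Proof of (5) for $\mathbb T=\mathbb Z$.* Spread each atom $y$ uniformly over $[y,y+\delta]$, where $\delta<1/2$ is so small that no such interval contains $x$. Extend $\kappa$ to $\mathbb R$ by rounding its argument. The new function $\Delta$ equals the old value $\Delta(y)$ throughout $[y,y+\delta]$, so the previous case applies. ∎

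### B.2 Proof of Theorem 1

Consider first the weakest signals. The likelihood ratio of $\theta$ to $0$ is $\Pi(\theta)/\Pi(0)$. For any functional $\Psi\ge0$, shift invariance gives
$$\mathbb E_0\{\Psi(\Pi(\cdot+\theta))\Pi(\theta)\}=\mathbb E_\theta\{\Psi(\Pi(\cdot+\theta))\Pi(0)\}=\mathbb E_0\{\Psi(\Pi)\Pi(-\theta)\}.$$
Integrating over $\theta$ yields the classical identity
$$\mathbb E_0\Psi(\Pi)=\mathbb E_0\int\Psi(\Pi(\cdot+\theta))\Pi(\theta)\,d\theta.\tag{6}$$

*Upper bound.* By equivariance, let the true edge be $0$. Changing the weakest signal to $m$ multiplies $\Pi$, before normalization, by the deterministic function
$$\kappa(y)=\exp\Big\{\nu\int_0^y\big(m(u)-\nu\mathbf 1_{u\le0}\big)\,du\Big\}.$$
By (1), $\kappa$ has the shape required in Lemma 1.

The minimizers $d(\theta)$ are almost surely unique. On $\mathbb R$, the weights are positive everywhere, so the objective is strictly convex. On $\mathbb Z$, given the other increments, a tie between $x$ and $x+1$ occurs for only one value of $X(x+1)-X(x)$.

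Apply (6) with $\Psi(\Pi)=w(d(0))$, for which $\Psi(\Pi(\cdot+\theta))=w(d(\theta)-\theta)$. Lemma 1 gives
$$\mathbb E_{0,m}w(\hat\theta)=\mathbb E_0\int w\{d(\theta)-\theta\}\Pi(\theta)\,d\theta\le\mathbb E_0\min_d\int w(d-\theta)\Pi(\theta)\,d\theta .$$
Equality holds when $\kappa\equiv1$, so the right side is $\mathbb E_0w(\hat\theta)$.

*Lower bound.* Use the weakest signals, with $\theta$ uniform on $\mathbb T\cap[-T,T]$. The posterior is $\Pi$ restricted to this set and renormalized. The Bayes risk is thus at least the average over $\theta$ of
$$\mathbb E_0\min_d\int_{[-T-\theta,\,T-\theta]}w(d-y)\Pi(y)\,dy .$$
Since $w$ is continuous and coercive, the minimum increases to its unrestricted value as the interval grows. Letting $T\to\infty$ and using monotone convergence gives the lower bound $\mathbb E_0w(\hat\theta)$.

*Absolute loss on $\mathbb R$.* By scaling, take $\nu=1$. If $F$ is the distribution function of $\Pi$, the risk is $\mathbb E_0\int\min(F,1-F)\,dy$. Apply (6) with $\Psi=\min\{F(0),1-F(0)\}/\Pi(0)$. The risk becomes $\mathbb E\min\{G_-(\infty),G_+(\infty)\}$, where
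$$G_\pm(t)=\int_0^te^{W(\pm u)-u/2}\,du .$$
By Dufresne (1990), the independent variables $2/G_\pm(\infty)$ are standard exponential. Hence
$$\mathbb E\min\{G_-(\infty),G_+(\infty)\}=4\int_0^\infty\frac{e^{-y}-e^{-2y}}y\,dy=4\log2.\tag{7}$$
This completes the proof. ∎

### B.3 Some Useful Lemmas

**Lemma 2 (Whittle, 1960; Móricz, 1976).** *(i) Let $z_i$ be independent and centered, with $\sup_i\|z_i\|_q\le C$ for some $q\ge4$. Then*
$$\Big\|\sum_ia_iz_i\Big\|_q\le C'\Big(\sum_ia_i^2\Big)^{1/2},\qquad\|z^\top Kz-\mathbb Ez^\top Kz\|_{q/2}\le C'|K|_F,$$
*where $C'$ depends only on $C$ and $q$.*

*(ii) If $S_0=0$ and $\mathbb E(S_i-S_j)^4\le a(i-j)^2$ for all $i,j$, then $\mathbb E\max_{i\le k}S_i^4\le C'ak^2$ for an absolute constant $C'$.*

**Lemma 3 (Quadratic contrasts).** *Let Assumptions 1–4 hold. Fix $Q\not\equiv0$, let $\sigma^2=\int(Qf)^2$, and define $U_j$ by (3) at a date $t$ with $u_0/2\le t/n\le1-u_0/2$. Put $m_j=\mathbb EV_j(t)$. The following hold uniformly over the model.*

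*(i) We have $m_j=\varrho(t)\sqrt s\,\varphi_j\mathbf 1_{j\in L}$. The numbers $\varphi_j$ do not depend on $t$ and satisfy $1\le|\varphi_j|\le c$, and $1-\varrho(t)^2\asymp|t-\tau|/n$. Also, $\mathbb EU_j=m_j(Q*m)_j+O(r_n)$.*

*(ii) For every set $E$ of sites, $\|\sum_{j\in E}(U_j-\mathbb EU_j)\|_{q/2}\le C|E|^{1/2}$.*

*(iii) Let $E_i=I_i\times\mathcal A$ be finitely many disjoint boxes whose sides all tend to infinity. Then the sums $(2\sigma^2|E_i|)^{-1/2}\sum_{j\in E_i}(U_j-\mathbb EU_j)$ converge jointly to independent standard normal variables.*

*Proof.* Write $V_j(t)=\sum_ie_t(i)Y_{i,j}$. The vector $e_t$, extended by zero, has norm one and entries $O(n^{-1/2})$. The formula for $m_j$ holds with $\varrho(t)=\langle e_t,e_\tau\rangle$. For $t\le\tau$ we have $\varrho(t)^2=t(n-\tau)/\{\tau(n-t)\}$, and symmetrically for $t\ge\tau$.

The noise in $V$ is $\xi=\alpha*z$, where the variables $z_j=\sum_ie_t(i)\zeta_{i,j}$ are independent. The autocovariances $\Gamma_j$ of $\zeta_{\cdot,j}$ sum to one and satisfy $\sum_{|h|\ge k}|\Gamma_j(h)|\le Ck^{-\beta}$. Moreover,
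$$\Big|1-\sum_ie_t(i)e_t(i+h)\Big|\le C\min(1,|h|/n).$$
Hence $\mathbb Ez_j^2=1+O(r_n)$, which completes (i). The coefficients of $z_j$ on the innovations are $O(n^{-1/2})$, so $\mathbb Ez_j^4=3+o(1)$. Lemma 2 gives $\|z_j\|_q\le C$.

The centered sum over $E$ consists of a linear form in $z$ and a centered quadratic form $z^\top K_Ez$, with $K_E$ symmetric. Convolutions with $\alpha$ and $Q$ are bounded on $\ell^2$. So the linear form has coefficient norm $O\{(s|E|)^{1/2}\}$, and $|K_E|_F\le C|E|^{1/2}$. Lemma 2 gives (ii) and shows that the linear form is negligible in (iii).

The moments of $z_j$ imply $\operatorname{Var}(z^\top Kz)=(2+o(1))|K|_F^2$, uniformly over symmetric $K$. The limiting covariances in (iii) are therefore those obtained for i.i.d. standard normal $z_j$. In that case, $\xi_j(Q*\xi)_j$ is a stationary field. Its covariances are absolutely summable, and their sum is $2\int(Qf)^2$ by the Gaussian fourth-moment formula. This identifies the limiting covariance matrix.

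For normality, truncate $\alpha$ to a large finite range. This changes $K_E$, in Frobenius norm, by an arbitrarily small multiple of $|E|^{1/2}$. The centered sums over the layers $\{x\}\times\mathcal A$ become finitely dependent, with fourth moments $O(|\mathcal A|^2)$. Since $|I_i|\to\infty$, Lyapunov's central limit theorem for finitely dependent arrays applies. ∎

**Lemma 4 (Duality).** *The minimum in Definition 1 is attained, and $0<J_c(f)<\infty$. For every $\delta>0$ there is a $Q$ satisfying (2). For this $Q$, every box $E$ with sufficiently long sides, and every deterministic array with $1\le|\varphi_j|\le c$ on $\mathbb Z^v$,*
$$\sum_{j\in E}\varphi_j(Q*\varphi)_j\ge(1-\delta)|E|.\tag{8}$$

*Proof.* The laws of $c$-patterns form a convex, weakly compact set. Consider
$$2\,\mathbb E\{\varphi_0(Q*\varphi)_0\}-\int(Qf)^2 .$$
This is affine and continuous in the law, and concave in $Q$.

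If its supremum over $Q$ is finite, then $(\mathbb E\varphi_0\varphi_k)_k$ is square summable, so the pattern has a spectral density $g\in L^2$. For such a pattern the supremum is $\int(g/f)^2$, by density of trigonometric polynomials. The supremum is lower semicontinuous in the law, so its minimum $J_c(f)$ is attained. It is finite because independent signs have $g\equiv1$. It is positive because $\int g\ge1$.

The minimax theorem of Sion (1958) now gives
$$J_c(f)=\sup_Q\Big\{2\lambda_c(Q)-\int(Qf)^2\Big\}.$$
A nearly maximizing $Q$ has $\lambda_c(Q)>0$. Since $\lambda^2/\sigma^2\ge2\lambda-\sigma^2$, the polynomial $Q/\lambda_c(Q)$ satisfies (2).

Suppose that (8) fails along boxes whose sides tend to infinity. Shift each offending array by a uniformly chosen point of its box. Any weak limit is a $c$-pattern with $\mathbb E\{\varphi_0(Q*\varphi)_0\}\le1-\delta$, contradicting $\lambda_c(Q)=1$. ∎

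**Lemma 5 (Weighted medians).** *Let $S_n$ be a random function on $h_n\mathbb Z\cap[-T_n,T_n']$, where $h_n\to0$, $T_n\wedge T_n'\to\infty$ and $S_n(0)=0$. Put $M_n=\mathbb ES_n$ and $W_n=S_n-M_n$. Assume the following.*

*(a) $\|W_n(u)-W_n(u')\|_4\le C|u-u'|^{1/2}$, and $W_n$ converges to $W$ in finite-dimensional distributions.*

*(b) $|M_n(u)-M_n(u')|\le C|u-u'|$.*

*(c) For each $a>0$ and all large $n$, we have $M_n(u')-M_n(u)\le-(1/2-a)|u'-u|$ whenever $u$ lies between $0$ and $u'$, inclusive, and $|u'-u|\ge a$.*

*Then a median $\hat u_n$ of the weights $e^{S_n}$ satisfies $\limsup_n\mathbb E|\hat u_n|\le4\log2$.*

*Proof.* Interpolate linearly. By (b), every subsequence has a further subsequence along which $M_n\to M$ locally uniformly. By (c), $m=M'+1/2$ satisfies (1) almost everywhere, with $\nu=1$ and $\theta=0$. By (a) and Kolmogorov's criterion, $S_n$ converges in law to $M+W$, locally uniformly.

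Lemma 2(ii) gives $\mathbb E\max_{|u|\le x}W_n(u)^4\le Cx^2$ for $x\ge1$. For large $n$, we also have $M_n(u)\le-|u|/3$ when $|u|\ge1$. Sum over the dyadic ranges $2^kx\le|u|<2^{k+1}x$. This shows that, for large $x$, with probability at least $1-Cx^{-2}$,
$$S_n(u)\le-|u|/4\ \text{ for all }|u|\ge x,\qquad\min_{|u|\le1}S_n(u)\ge-x/8 .$$
On this event, the share of the weight outside $[-x,x]$ is at most $Ce^{-x/8}$.

It follows that $\mathbb P(|\hat u_n|>x)\le Cx^{-2}$, so $\hat u_n$ is uniformly integrable. It also follows that the normalized weights converge in law to the measure with density proportional to $e^{M+W}$. That measure has a unique median, which is the estimator of Theorem 1 for the signal $m$. Its mean absolute value is at most $4\log2$. ∎

### B.4 Proof of Theorems 2 and 3

For the upper bound, we reduce to a deterministic preliminary box and apply Lemma 5 to each face. For the lower bound, we pass to a more informative model with independent blocks, and place a least favorable pattern in each block. Write $J=J_c(f)$.

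**Upper bound.**

*Step 1: the preliminary estimate.* Let $z^*$ encode $(\tau,L)$. By Lemma 3(i) with $Q\equiv1$, we have $\mathbb ET=\bar T+o(Bs)$, where
$$\bar T(t,L')=s\varrho(t)^2\sum_{j\in L\cap L'}\varphi_j^2-s|L'|/2 .$$
Since $\varphi_j^2\ge1$,
$$\bar T(\tau,L)-\bar T(t,L')\ge s\{1-\varrho(t)^2\}|L\cap L'|+s|L\ominus L'|/2 .$$
If the code of $(t,L')$ is farther than $\delta^2$ from $z^*$ in maximum norm, the right side is at least a constant times $\delta^2Bs$. At the net point nearest to $z^*$, the left side is at most $C\delta'Bs$.

Take $\delta'$ to be a small multiple of $\delta^2$. By Lemma 3(ii), Markov's inequality and a union bound, the maximizer is within $\delta^2$ of $z^*$ except with probability $O\{(p/B)(Bs^2)^{-q/4}\}$. The final loss is always $O(B)$. By Assumption 3, the exceptional event contributes $o(s^{-2})$ to the risk.

*Step 2: rounding.* Let $\hat L(z)$ be the output of Steps 3 and 4 of the algorithm when the rounded vector is $z$. Outside the exceptional event, that vector lies in the cube of side $\delta+2\delta^2$ centered at $z^*$. The shifted lattice is independent of the data, and it has on average $(1+2\delta)^{2v+1}$ points in this cube. Bounding the loss by the sum over those points gives
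$$\mathbb E|\hat L\ominus L|\le(1+2\delta)^{2v+1}\sup_{|z-z^*|_\infty\le\delta}\mathbb E|\hat L(z)\ominus L|+o(s^{-2}).\tag{9}$$

*Step 3: one face.* Fix any sequence of models and of deterministic vectors $z$ as in (9). Let $\theta$ be the true upper face in the first direction. Put
$$A=|\mathcal A|,\qquad h=\frac{As'^2}{2\sigma^2},\qquad S_n\{h(x-\theta)\}=\mathcal S(x)-\mathcal S(\theta).$$
Then $h\asymp D^{v-1}s^2\to0$. The rescaled window extends on both sides to a distance of order $hD\asymp Bs^2\to\infty$.

Condition (a) of Lemma 5 follows from Lemma 3(ii) and (iii). Condition (b) follows from $\mathbb EU_j=O(s)$. To the right of $\theta$ we have $\mathbb EU_j=o(s)$, which gives (c) on that side.

Now take a slab $E=(x,x']\times\mathcal A$ to the left of $\theta$, with $h(x'-x)$ bounded away from zero. All its sides tend to infinity. It lies in $L$, far from the other faces. Extend $\varphi$ by $1$ outside $L$; this changes only $O(A)$ terms of the sum in (8). For small $\delta$ we have $\varrho(t)^2(1-\delta)s\ge s'$. Hence
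$$\sum_{j\in E}\mathbb EU_j\ge\{s'-o(s)\}|E|-O(As).$$
After multiplication by $s'/(2\sigma^2)$, the last term is $O(h)=o(1)$. This proves (c) on the left.

Lemma 5 now yields
$$A\,\mathbb E|\hat\theta-\theta|\le\{4\log2+o(1)\}\frac Ah=\{8\log2+o(1)\}\frac{\sigma^2}{s'^2}.\tag{10}$$

*Step 4: all faces.* Every estimated face is within $3\delta D$ of the true one. So $|\hat L(z)\ominus L|$ is at most $1+O(\delta)$ times the sum of $A|\hat\theta-\theta|$ over the $2v$ faces. Combining (2), (9) and (10),
$$\limsup_ns^2\mathcal R_n\le\{1+O(\sqrt\delta)\}\frac{16v\log2}J .$$
Let $\delta\to0$.

**Lower bound.**

Let the $\zeta_{t,j}$ be i.i.d. $N(0,1)$ and let $\tau=\lfloor n/2\rfloor$. Choose $\mu_j$ so that the mean of series $j$ is $m_je_\tau$. Then $V=V(\tau)=m+\xi$ is sufficient, where $\xi$ is a Gaussian field with spectral density $f$. Denote its covariance operator on $\ell^2(\mathbb Z^v)$ by $\Sigma$.

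*Step 1: independent blocks.* Choose a trigonometric polynomial $P$ with $1/f\le P\le(1+\delta)/f$, and let $\Omega$ be convolution with its coefficients. Tile $\mathbb Z^v$ by cubes of a fixed side $\ell$. Let $\Omega_\ell$ be the restriction of $\Omega$ to a cube. Let $\mathsf E$ be the coordinate projection onto the sites of the cube that interact, through $\Omega$, with other cubes. There are $O(\ell^{v-1})$ such sites.

The part of $\Omega$ that connects different cubes is supported on these sites and has norm at most $C_P=\sum_k|P_k|$. With $\Omega'=\Omega_\ell+C_P\mathsf E$, we obtain
$$\Sigma^{-1}\preceq\Omega\preceq\bigoplus\Omega',\qquad\text{and hence}\qquad\Sigma\succeq\bigoplus\Omega'^{-1}.$$
So the actual data can be generated by adding independent noise to a model whose cubes have independent $N(0,\Omega'^{-1})$ errors. It suffices to bound the risk in that model.

*Step 2: the prior on the jumps.* Take a $c$-pattern whose spectral density $g$ attains $J$. Let $\varphi$ be its restriction to one cube, multiplied by an independent fair sign, and put $R=\mathbb E\varphi\varphi^\top$. On the cubes inside $L$, let $m$ consist of independent copies of $\sqrt s\,\varphi$.

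The likelihood ratio of a cube inside $L$ to a cube outside is
$$Z=\mathbb E_\varphi\big\{\cosh(\sqrt s\,\varphi^\top\Omega'V)\,e^{-s\varphi^\top\Omega'\varphi/2}\big\}.$$
Since $\varphi$ is bounded, $Z\ge e^{-Cs}$, and $\|Z-1\|_k=O(s)$ for every $k$ under the law outside $L$. Under that law, with $\varphi'$ an independent copy of $\varphi$,
$$\mathbb E(Z-1)^2=\mathbb E\cosh(s\varphi^\top\Omega'\varphi')-1=I_\ell s^2+O(s^4),\qquad I_\ell=\tfrac12\operatorname{tr}\{(\Omega'R)^2\}.$$
By Taylor expansion, $\log Z$ has mean $-I_\ell s^2/2+O(s^3)$ outside $L$ and $I_\ell s^2/2+O(s^3)$ inside. In both cases its variance is $I_\ell s^2+O(s^3)$ and its fourth moment is $O(s^4)$.

The matrix $\Omega'R$ agrees with the Toeplitz matrix of $Pg$ except in $O(\ell^{v-1})$ rows. All rows of both matrices have bounded Euclidean norm, because $g\in L^2$. Parseval's identity gives $2I_\ell/\ell^v\to\int(Pg)^2\le(1+\delta)^2J$ as $\ell\to\infty$. Fix $\ell$ such that
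$$2I_\ell/\ell^v\le(1+\delta)^3J.\tag{11}$$

*Step 3: the prior on the box.* Near the center of the grid, take a core box made of whole cubes, with all sides equal to $D_0\in[D,D+\ell]$. Put $h=I_\ell s^2(D_0/\ell)^{v-1}$, which tends to zero, and fix $T>0$. Move each of the $2v$ faces outward by an independent uniform number of cube layers in $\{0,\dots,\lfloor T/h\rfloor\}$. The displacements are $O\{D/(Bs^2)\}=o(D)$, so Assumption 1 holds for large $n$.

Count errors only in the $2v$ disjoint slabs of $\lfloor T/h\rfloor$ cube layers that stand on the faces of the core. Consider one slab, and let $\theta$ be the displacement of its face. Reveal the other displacements, and let $\Pi$ and $F$ be the posterior mass function and distribution function of $\theta$.

Layer $x$ of the slab has $\ell D_0^{v-1}$ sites, and they belong to $L$ exactly when $x\le\theta$. The expected number of errors in the slab is therefore at least
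$$\ell D_0^{v-1}\,\mathbb E\sum_x\min\{F(x),1-F(x)\}=\ell D_0^{v-1}\,\mathbb E\min\Big\{\sum_{y\le\theta}\frac{\Pi(y)}{\Pi(\theta)},\sum_{y>\theta}\frac{\Pi(y)}{\Pi(\theta)}\Big\}.$$
The equality holds because $\theta$ has conditional law $\Pi$.

Given all displacements, $\log\{\Pi(y)/\Pi(\theta)\}$ consists of two independent random walks starting at $\theta$. Each step sums $(1+o(1))(D_0/\ell)^{v-1}$ independent terms $\pm\log Z$. It thus has mean $-(1+o(1))h/2$, variance $(1+o(1))h$ and fourth moment $O(h^2)$.

By Donsker's theorem and Fatou's lemma, the lower limit of $h$ times the last expectation is at least
$$\frac1T\int_0^T\mathbb E\min\{G_-(t),G_+(T-t)\}\,dt .$$
By (7), this tends to $4\log2$ as $T\to\infty$. Finally, $\ell D_0^{v-1}/h=\ell^v/(I_\ell s^2)$. Summing over the faces and using (11),
$$\liminf_ns^2\mathcal R_n\ge\frac{16v\log2}{(1+\delta)^3J}.$$
Let $\delta\to0$. This proves Theorem 3, and Theorem 2 follows from Proposition 1(i). ∎

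For fixed $T$, the slabs contain $O(s^{-2})$ sites. The error therefore exceeds a constant multiple of $s^{-2}$ with probability bounded away from zero, as used in Remark 1.

### B.5 Proof of Proposition 1

*(i)* For the spectral density $g$ of any $c$-pattern, the Cauchy–Schwarz inequality gives
$$1\le\Big(\int g\Big)^2\le\chi\int(g/f)^2 .$$
Equality holds throughout exactly when $\mathbb E\varphi_0^2=1$ and $g=f^2/\chi$. The first of these conditions means that $|\varphi_j|=1$. Since the minimum is attained, the characterization follows.

Suppose that $\sum_k|\rho_k|\le\sqrt2$. The Fourier coefficients $g_k=(\rho*\rho)_k/\chi$ of $f^2/\chi$ then satisfy $g_0=1$ and $\sum_{k\ne0}|g_k|\le1$.

For each pair $\{k,-k\}$ with $g_k\ne0$, construct a field as follows. On each coset of $k\mathbb Z$, independently and uniformly choose one of the two pairings of consecutive sites. Give each pair an independent fair sign, shared by its two sites if $g_k>0$ and opposite on them if $g_k<0$. This stationary field has correlation $\operatorname{sign}(g_k)/2$ at the lags $\pm k$, and zero at all other nonzero lags.

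Select this field with probability $2|g_k|$, and select independent signs with the remaining probability. The mixture has spectral density $f^2/\chi$.

*(ii)* Every $\pm1$-valued sequence satisfies $(\varphi_0-\varphi_1+\varphi_2)^2\ge1$, so its correlations satisfy $1-2g_1+g_2\ge0$. For $g=f^2/\chi$, we have $g_1=2a/(1+a^2)$ and $g_2=a^2(3-a^2)/(1+a^2)$. Thus
$$1-2g_1+g_2=\frac{(1-a)^2(1-2a-a^2)}{1+a^2},$$
which is negative for $a>\sqrt2-1$. By (i), $J_c(f)>1/\chi$ in that range.

Now let $a\ge1/2$ and $\bar a=1-a$. We have $f=f_a$, where
$$f_a(\omega)=\frac{1-a^2}{(1-a)^2+a|1-e^{\mathrm i\omega}|^2}.$$
Take a pattern attaining $J=J_c(f)$, and let $\lambda$ be the probability that $\varphi_0$ and $\varphi_1$ have opposite signs. Then $\mathbb E(\varphi_1-\varphi_0)^2\ge4\lambda$, and so
$$\sqrt J\ge\int g/f\ge\frac{4a\lambda}{1-a^2}\ge\frac\lambda{\bar a}.\tag{12}$$

If $(k-1)\lambda\le1/2$, then $k$ consecutive values share their sign with probability at least $1/2$. Consequently,
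$$\frac{k^2}2\le\mathbb E\Big(\sum_{j=1}^k\varphi_j\Big)^2=\int g\,\Big|\sum_{j=1}^ke^{\mathrm ij\omega}\Big|^2\le k^{3/2}\Big(\int g^2\Big)^{1/2}.$$
This excludes $\lambda=0$. Taking $k=\lceil1/(2\lambda)\rceil$ gives $\int g^2\ge1/(8\lambda)$. Since $f\le2/\bar a$, we get $J\ge\bar a^2/(32\lambda)$. Together with (12), this gives $J^3\ge\bar a^2/1024$, which proves the lower bound.

For the upper bound, use the symmetric $\pm1$ Markov chain with lag-one correlation $a'=1-\bar a^{4/3}\ge a$. Its spectral density is $g=f_{a'}$, and
$$\frac gf\le\frac{\bar a^2g+1-a'^2}{1-a^2}\le\bar ag+2\bar a^{1/3},\qquad\int g^2=\frac{1+a'^2}{1-a'^2}\le2\bar a^{-4/3}.$$
Hence $J\le(2+\sqrt2)^2\bar a^{2/3}\le12\bar a^{2/3}$.

*(iii)* Shift the periodic sequence $2,-1,-1,2,-1,-1,\dots$ uniformly at random. Multiply it by an independent symmetric $\pm1$ Markov chain with lag-one correlation $a$. The result is a $2$-pattern with $\mathbb E\varphi_0\varphi_k=2\rho_k$. So $g=2f$ and $J_2(f)\le4$.

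For $c=1$, put $\omega_0=2\pi/3$ and
$$Q(\omega)=|1+e^{\mathrm i\omega}+e^{2\mathrm i\omega}|^2=|1-e^{\mathrm i(\omega-\omega_0)}|^2\,|1-e^{\mathrm i(\omega+\omega_0)}|^2 .$$
We have $f=\{f_a(\cdot-\omega_0)+f_a(\cdot+\omega_0)\}/2$ and $f_a(\omega)|1-e^{\mathrm i\omega}|^2\le(1-a^2)/a\le3\bar a$. Therefore $Qf\le12\bar a$. A sum of three signs is odd, so every $1$-pattern with spectral density $g$ satisfies
$$1\le\mathbb E(\varphi_0+\varphi_1+\varphi_2)^2=\int Qg\le12\bar a\Big\{\int(g/f)^2\Big\}^{1/2}.$$
This gives $J_1(f)\ge(12\bar a)^{-2}$. ∎
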